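\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{Monotonicity of the L\'evy Score and a Short Proof of the
Kullback--Leibler Bound for Nonlinear L\'evy--Fokker--Planck Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based particle methods approximate the law of a jump-diffusion by
transporting its initial density along a learned velocity field. A theorem of
Huang, Liu and Zhou states that, for bounded and Biot--Savart interactions on
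the torus, the self-consistency loss of this field controls the
Kullback--Leibler error. Much of their proof is spent on estimating the nonlocal
L\'evy score. This paper gives a short proof in which that term is never
estimated: it has a favorable sign, because $\log\eta\le\eta-1$. The
Biot--Savart term is treated by one symmetrization, and the only results quoted
in the proof are the inequalities of Pinsker and Gronwall. We recover the full
theorem with smaller constants, in which neither the L\'evy measure nor any
bound on the numerical density appears. One further inequality extends the
estimate to all integrable kernels, including the Coulomb kernel.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic dynamics that combine diffusion, jumps and mean-field interaction are
common in physics, biology and finance. The density $\ph_t$ of such a process
solves a nonlinear L\'evy--Fokker--Planck equation, which can be put in the form
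\begin{equation}\label{eq:FPE}
  \partial_t\ph_t=-\nabla\cdot\big(\V[\ph_t]\,\ph_t\big),\qquad \ph_{t_0}=\mu_0 .
\end{equation}
The velocity $\V[\rho]$ depends on the density $\rho$ through the interaction
$K*\rho$, the diffusion score $\nabla\log\rho$, and the nonlocal \emph{L\'evy
score} $S_L[\rho]$ of \cite{HLZ,HZD}. Score-based transport modeling replaces
this velocity by a trainable field $f^\theta$, solves
\begin{equation}\label{eq:transport}
  \partial_tp^\theta_t=-\nabla\cdot\big(f^\theta p^\theta_t\big),\qquad
  p^\theta_{t_0}=\mu_0,
\end{equation}
with deterministic particles, and seeks to minimize
\begin{equation}\label{eq:loss}
  \Loss(\theta):=\int_{t_0}^T\!\int_\Omega
  \big|f^\theta(x,t)-\V[p^\theta_t](x,t)\big|^2p^\theta_t(x)\dd x\dd t .
\end{equation}
The main theorem of Huang, Liu and Zhou \cite[Theorem 3.2]{HLZ} justifies this
procedure: $\sup_t\KL(p^\theta_t\|\ph_t)$ is at most an explicit constant times
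$\Loss(\theta)$. Here $\KL(p\|q)=\int p\log(p/q)\dd x$ is the Kullback--Leibler
(KL) divergence.

Their proof regards the jumps as a perturbation that the diffusion must absorb.
It splits the difference of two L\'evy scores into pieces, bounds these in $L^2$
using upper and lower bounds on both densities, and returns to the KL divergence
through a separate lemma. For the Biot--Savart kernel it introduces a bounded
matrix potential and imports an estimate from \cite{SW}. In this paper we remove
all of these steps. The guiding fact is that subjecting two densities to the
same random jumps cannot increase their KL divergence.

\medskip
\noindent{\bf Contributions}
\begin{enumerate}
\item We show in Lemma~\ref{lem:sign}, by a change of variables, that the L\'evy
score is monotone:
$\int(S_L[p]-S_L[q])\cdot\nabla\log(p/q)\,p\dd x\ge0$.
The jumps can therefore be dropped from the error analysis, whether their
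activity is finite or infinite.
\item We deduce Theorem~\ref{thm:KL}, which contains \cite[Theorem 3.2]{HLZ} for
both kernels, with its explicit constants. It requires neither a bound on
$\nabla\cdot f^\theta$ uniform in $\theta$ nor a second moment of the large jumps.
\item We prove in Theorem~\ref{thm:L1} a bound of the same form for every
integrable kernel. This covers the Coulomb interaction, which is left open in
\cite[Section 1]{HLZ}.
\end{enumerate}

\noindent{\bf Related works:}

{\bf KL bounds for score-based transport.}
Differentiating the KL divergence along two continuity equations, and absorbing
the residual into the relative Fisher information, is the method of Boffi and
Vanden-Eijnden \cite{BV}. It was extended to mean-field equations by Shen and
Wang \cite{SW} and by Lu, Wu and Xiang \cite{LWX}. We keep this framework, and we
treat bounded kernels by Pinsker's inequality just as \cite{SW,HLZ} do. For the
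theorem with jumps, the proof in \cite{HLZ} is the only earlier one we know.

{\bf Entropy dissipation by jumps.}
The fact that Markov jump operators dissipate relative entropy is classical. The
closest statement to Lemma~\ref{lem:sign} that we know is the entropy production
formula of Gentil and Imbert for a linear L\'evy--Fokker--Planck equation
relative to its steady state; see \cite{GI} and \cite[Proposition 1]{GI2}. Our
lemma is the corresponding identity for two arbitrary densities, written for the
L\'evy score. What we add is its use in this error bound.

{\bf The Biot--Savart kernel.}
The matrix potential used in \cite{SW,HLZ} comes from Jabin and Wang \cite{JW}.
We use instead the older symmetrization of Delort \cite{Delort} and Schochet
\cite{Schochet}, which is also familiar from relative entropy estimates for
particle systems \cite{JW,FW}.

\medskip
Section~\ref{sec:setting} fixes the model and the L\'evy score.
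Section~\ref{sec:analysis} states the two theorems and then proves them, and
Section~\ref{sec:conclusions} concludes. All references to the text of \cite{HLZ}
are to its arXiv version. The time-discretization estimate
\cite[Theorem 3.4]{HLZ} is independent of the KL bound and is not discussed here.

\section{The Jump-Diffusion Model and Its L\'evy Score}\label{sec:setting}

\subsection{Coefficients and interaction kernels}

As in \cite[Section 3]{HLZ}, the domain $\Omega$ is the torus obtained from the
cube $[-L,L]^d$, and $0\le t_0<T$. The underlying McKean--Vlasov equation is
\begin{align*}
  \mathrm{d}X_t={}&\big(b(X_{t-},t)+(K*\ph_t)(X_{t-})\big)\dd t
  +\sigma(X_{t-},t)\dd B_t\\
  &+\int_{|r|<1}F(r,t)\,\widetilde{\mathcal N}(\mathrm{d}t,\mathrm{d}r)
  +\int_{|r|\ge1}G(r,t)\,\mathcal N(\mathrm{d}t,\mathrm{d}r),
  \qquad \ph_t=\mathrm{Law}(X_t).
\end{align*}
Here $B$ is a Brownian motion, $\mathcal N$ is an independent Poisson random
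measure with intensity $\mathrm{d}t\,\nu(\mathrm{d}r)$, and
$\widetilde{\mathcal N}$ is its compensated version. The L\'evy measure satisfies
$\int(1\wedge|r|^2)\nu(\mathrm{d}r)<\infty$. We put $\Sigma=\sigma\sigma^\top$ and
use the operator norm for matrices.

\begin{assumption}\label{ass:coeff}
The coefficients are measurable, and there is $C_\sigma\ge1$ such that the
following hold for each $t\in[t_0,T]$.
\begin{enumerate}
\item $b(\cdot,t)$ and $\sigma(\cdot,t)$ are $C^2$ on $\Omega$, and
$\xi\cdot\Sigma(x,t)\xi\ge C_\sigma^{-1}|\xi|^2$ for all $x$ and $\xi$.
\item $\int_{|r|<1}|F(r,t)|^2\nu(\mathrm{d}r)
+\int_{|r|\ge1}|G(r,t)|\,\nu(\mathrm{d}r)<\infty$.
\end{enumerate}
\end{assumption}

Since $\nu(\{|r|\ge1\})<\infty$, the condition on $G$ follows from the square
integrability assumed in \cite{HLZ}. It also admits $\alpha$-stable noise with
$1<\alpha<2$. Kernels are given on the cube and extended periodically. The two
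cases of \cite{HLZ} are the following.
\begin{enumerate}
\item ({\bf Bounded interaction}) $|K|\le C_K$.
\item ({\bf Biot--Savart interaction}) $d=2$ and
$K(x)=(-x_2,x_1)^\top/(2\pi|x|^2)$.
\end{enumerate}
In the second case $K=(-\partial_2g,\partial_1g)^\top$, where
$g=\frac1{2\pi}\log|x|$ takes the same values on opposite faces of the cube.
Hence $K\in L^1(\Omega)$ and, with $\kappa=1/(2\pi)$,
\begin{equation}\label{eq:BS}
  \nabla\cdot K=0\ \text{ in }\mathcal D'(\Omega),\qquad
  K(-x)=-K(x),\qquad |x|\,|K(x)|\le\kappa\ \text{ on the cube}.
\end{equation}
These are the only properties we use. Remark~\ref{rem:green} covers the other
usual way of defining this kernel on the torus.

\begin{remark}\label{rem:elliptic}
The condition on $\Sigma$ is printed in \cite{HLZ} as
$C_\sigma^{-1}\le\Sigma_{ij}\le C_\sigma$, but Step 3 of the proof there uses it
as the ellipticity bound above. This reading is necessary. Take $d=2$, $L=\pi$,
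$\Sigma_{ij}\equiv1$, $b=K=F=G=0$, a uniform $\mu_0$, and
$f^n=(n^{-1}\sin(n(x_1-x_2)),0)^\top$ for $n\in\mathbb N$, so that
$|\nabla\cdot f^n|\le1$. Then $\ph_t=\mu_0$ and $p^n_t(x)=\rho_t(n(x_1-x_2))$, where
$\partial_t\rho+\partial_s(\rho\sin s)=0$. Since $\Sigma\nabla p^n_t=0$, the loss
is $O(n^{-2})$, whereas $\KL(p^n_T\|\ph_T)$ is positive and independent of $n$.
\end{remark}

\subsection{L\'evy score and velocity field}

Write $z=F(r,t)$ for $|r|<1$ and $z=G(r,t)$ for $|r|\ge1$. For a positive
$\rho\in C^1(\Omega)$, set
\begin{align}
  S_L[\rho](x,t)&:=-\frac1{\rho(x)}\int z\left(\int_0^1\rho(x-\lambda z)\dd\lambda
  -\mathbf 1_{\{|r|<1\}}\,\rho(x)\right)\nu(\mathrm{d}r),\label{eq:score}\\
  \V[\rho]&:=b-\tfrac12\nabla\cdot\Sigma+K*\rho-\tfrac12\Sigma\nabla\log\rho
  -S_L[\rho].\label{eq:V}
\end{align}
This is the velocity \cite[(2.6)]{HLZ}. Following \cite[(9)]{LLHZ}, we have placed
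the compensator $\int_{|r|<1}F\,\nu(\mathrm{d}r)$ inside the score, because it
need not converge by itself. The $\nu$-integrand in \eqref{eq:score} is bounded
by $|F|^2\|\nabla\rho\|_\infty$ for $|r|<1$ and by $|G|\,\|\rho\|_\infty$ for
$|r|\ge1$. The integral thus converges absolutely and uniformly in $x$. The same
bounds, applied to $\nabla\rho$, show that $\V[\rho](\cdot,t)$ is $C^1$ when
$\rho$ is $C^2$.

\section{Score-Based Transport: Error Analysis}\label{sec:analysis}

\subsection{The Kullback--Leibler bound}

\begin{assumption}\label{ass:density}\hfill
\begin{enumerate}
\item $\mu_0\in C^2(\Omega)$ is a positive probability density.
\item The solution of \eqref{eq:FPE} satisfies $\ph_t\in C^2(\Omega)$ and
$(C_T^*)^{-1}\le\ph_t\le C_T^*$ for $t\in[t_0,T]$.
\item Each $f^\theta$ belongs to $C^{2,1}(\Omega\times[t_0,T],\mathbb R^d)$.
\end{enumerate}
\end{assumption}

These conditions are part of \cite[Assumption 2]{HLZ}. As there, $\ph$ is a given
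classical solution. Of its time regularity we use only that it is absolutely
continuous in $t$, with $\partial_t\ph\in L^1(\Omega\times[t_0,T])$. If
$X^\theta_t$ is the flow of $f^\theta$ started at time $t_0$, then
\begin{equation}\label{eq:char}
  p^\theta_t(X^\theta_t(x))=\mu_0(x)
  \exp\left(-\int_{t_0}^t(\nabla\cdot f^\theta)(X^\theta_s(x),s)\dd s\right),
\end{equation}
so $p^\theta$ is positive and $C^1$ in $(x,t)$.

For comparison, we record the constant of \cite[(3.19)]{HLZ}:
\begin{equation}\label{eq:Cbar}
  \bar C=3C_\sigma C^{\mathrm{nG}}_T+
  \begin{cases}
    6C_\sigma C_K^2&\text{(bounded)},\\[2pt]
    \displaystyle\max_{t\in[t_0,T]}\Big(\tfrac38C_\sigma\|\nabla\log\ph_t\|_\infty^2
    +\|\nabla^2\ph_t/\ph_t\|_\infty\Big)&\text{(Biot--Savart)}.
  \end{cases}
\end{equation}
We have inserted the value $\|U\|_\infty=\frac14$ for their matrix potential
$U=\frac1{2\pi}\operatorname{diag}(-\arctan\frac{x_1}{x_2},\arctan\frac{x_2}{x_1})$.
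The number $C_T^{\mathrm{nG}}$ is built from the second moments of the jumps and
the two-sided bounds on $p^\theta$ and $\ph$. We need only that
$C_T^{\mathrm{nG}}\ge0$.

\begin{theorem}\label{thm:KL}
Let Assumptions~\ref{ass:coeff} and~\ref{ass:density} hold. Put
$a(t)=2C_\sigma C_K^2$ for the bounded interaction and
$a(t)=\kappa\|\nabla^2\log\ph_t\|_\infty$ for the Biot--Savart interaction. Then
\begin{equation}\label{eq:main}
  \sup_{t\in[t_0,T]}\KL(p^\theta_t\|\ph_t)
  \le C_\sigma\exp\left(\int_{t_0}^Ta(t)\dd t\right)\Loss(\theta).
\end{equation}
Moreover $a(t)\le\bar C$, and so the bound of \cite[Theorem 3.2]{HLZ} holds:
\begin{equation}\label{eq:HLZ}
  \sup_{t\in[t_0,T]}\KL(p^\theta_t\|\ph_t)\le3\exp(\bar CT)\,C_\sigma\,\Loss(\theta).
\end{equation}
\end{theorem}

A right-hand side with an infinite factor is read as $+\infty$. If the rate may
depend on the size of the densities, as $\bar C$ does, then the kernel needs no
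structure at all.

\begin{theorem}\label{thm:L1}
Let Assumptions~\ref{ass:coeff} and~\ref{ass:density} hold, and let
$K\in L^1(\Omega,\mathbb R^d)$. Suppose, as in \cite[Assumption 2]{HLZ}, that
$|\nabla\cdot f^\theta|\le C_T$ on $\Omega\times[t_0,T]$. Then \eqref{eq:main} holds with
\[
  a(t)=2C_\sigma M^2\|K\|_{L^1}^2,\qquad
  M:=\max\big\{C_T^*,\ \|\mu_0\|_\infty e^{C_T(T-t_0)}\big\}.
\]
\end{theorem}

The Coulomb kernel, attractive or repulsive, is $O(|x|^{1-d})$ and hence
integrable in every dimension. For the repulsive kernel with constant diffusion
and no jumps, \cite[Theorem 3]{SW} uses a modulated free energy to obtain a bound
that does not involve $C_T$.

\subsection{Proof of Theorem~\ref{thm:KL}}

We use Pinsker's inequality, $\|p-q\|_{L^1}^2\le2\KL(p\|q)$ for probability
densities $p$ and $q$ \cite[Lemma 2.5]{Tsybakov}, and the following lemma.

\begin{lemma}\label{lem:sign}
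Let $p,q\in C^1(\Omega)$ be positive and let $u=p/q$. Then, at each time $t$,
\[
  \int_\Omega\big(S_L[p]-S_L[q]\big)\cdot\nabla\log u\;p\dd x\ge0 .
\]
\end{lemma}

\begin{proof}
By the absolute convergence of \eqref{eq:score}, we may integrate in $x$ first,
with $r$ fixed. The indicator terms cancel in the difference, and
$(p/q)\nabla\log u=\nabla u$. So the integrand with respect to $\nu$ is
\[
  \int_\Omega\int_0^1\Big(q(x-\lambda z)\,z\cdot\nabla u(x)
  -p(x-\lambda z)\,z\cdot\nabla\log u(x)\Big)\dd\lambda\dd x .
\]
Replace $x$ by $x+\lambda z$. Both terms become derivatives in $\lambda$, and with
$\eta(x)=u(x+z)/u(x)$ we get
\[
  \int_\Omega\Big(q(x)\big(u(x+z)-u(x)\big)-p(x)\log\eta(x)\Big)\dd x
  =\int_\Omega(\eta-1-\log\eta)\,p\dd x\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
Abbreviate
\[
  p=p^\theta_t,\quad q=\ph_t,\quad u=p/q,\quad h=p-q,\quad
  R=f^\theta-\V[p],\quad H(t)=\KL(p\|q).
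\]

{\bf (Step 1: the noise.)}
The function $H$ is absolutely continuous. By \eqref{eq:FPE},
\eqref{eq:transport}, conservation of mass and integration by parts, for almost
every $t$,
\[
  H'=\int_\Omega\big(\log u\;\partial_tp-u\,\partial_tq\big)\dd x
  =\int_\Omega\big(f^\theta-\V[q]\big)\cdot\nabla\log u\;p\dd x .
\]
By \eqref{eq:V},
$f^\theta-\V[q]=R+K*h-\frac12\Sigma\nabla\log u-(S_L[p]-S_L[q])$.
Ellipticity and Lemma~\ref{lem:sign} therefore give
\begin{equation}\label{eq:key}
  H'\le\int_\Omega\Big((R+K*h)\cdot\nabla\log u
  -\frac{|\nabla\log u|^2}{2C_\sigma}\Big)\,p\dd x .
\end{equation}

{\bf (Step 2: the interaction.)}
We claim that
\begin{equation}\label{eq:ode}
  H'\le a(t)H+C_\sigma\int_\Omega|R|^2p\dd x .
\end{equation}
In both cases we use Young's inequality,
$v\cdot\xi-|\xi|^2/(2C_\sigma)\le C_\sigma|v|^2/2$, with $\xi=\nabla\log u$.

{\bf (Bounded interaction)} The choice $v=R+K*h$ in \eqref{eq:key} gives
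\begin{equation}\label{eq:square}
  H'\le C_\sigma\int_\Omega|R|^2p\dd x+C_\sigma\int_\Omega|K*h|^2p\dd x ,
\end{equation}
and $|K*h|^2\le C_K^2\|h\|_{L^1}^2\le2C_K^2H$. This proves \eqref{eq:ode}.

{\bf (Biot--Savart interaction)} Choose $v=R$. To bound the remaining term of
\eqref{eq:key}, note that $p\nabla\log u=\nabla h-h\nabla\log q$. Since $K*h$ is
divergence free, $\nabla h$ contributes nothing. Using next that $K$ is odd, we find
\begin{align*}
  \int_\Omega(K*h)\cdot\nabla\log u\;p\dd x
  &=-\iint K(x-y)\cdot\nabla\log q(x)\,h(x)h(y)\dd x\dd y\\
  &=-\frac12\iint K(x-y)\cdot\big(\nabla\log q(x)-\nabla\log q(y)\big)
    h(x)h(y)\dd x\dd y\\
  &\le\frac\kappa2\,\|\nabla^2\log q\|_\infty\|h\|_{L^1}^2\le a(t)H .
\end{align*}
The last line uses the mean value inequality and \eqref{eq:BS}, with $x-y$
represented in the cube, and then Pinsker's inequality. This proves \eqref{eq:ode}.

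{\bf (Step 3: the constants.)}
Since $H(t_0)=0$, Gronwall's inequality turns \eqref{eq:ode} into \eqref{eq:main}.
For the bounded interaction, $a\le\bar C$ is clear from \eqref{eq:Cbar}. For the
Biot--Savart interaction it follows from
\begin{equation}\label{eq:hess}
  \|\nabla^2\log q\|_\infty\le\|\nabla^2q/q\|_\infty+\|\nabla\log q\|_\infty^2,
\end{equation}
because $\kappa=\frac1{2\pi}<\frac38$ and $C_\sigma\ge1$. As $T-t_0\le T$, we
obtain \eqref{eq:HLZ}.
\end{proof}

\begin{remark}\label{rem:green}
One may instead define the Biot--Savart kernel as the rotated gradient of the
Green function of the torus. This kernel differs from the one above by a bounded
function and satisfies \eqref{eq:BS} with another $\kappa$, so \eqref{eq:main} holds
with the same proof. Even \eqref{eq:HLZ} remains true with the constant
\eqref{eq:Cbar}. To see this, rescale to $2L=1$, which does not change $\kappa$,
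and view $x$ as a complex number. Then $2\pi|K(x)|=|\zeta(x)-\pi\bar x|$, where
$\zeta$ is the Weierstrass zeta function of $\mathbb Z+i\mathbb Z$. Its Laurent
series reads $x\zeta(x)=1-\sum_{k\ge1}c_kx^{4k}$, with lattice sums
$c_k=\sum_{\omega\ne0}\omega^{-4k}$ and $|c_k|\le\sum_{\omega\ne0}|\omega|^{-4}<6.1$.
On the cube $|x|^2\le\frac12$, so
$2\pi|x||K(x)|\le\big|1-\pi|x|^2\big|+6.1/3<\pi$, and we can take $\kappa=\frac12$.
Next, let $\xi$ be a unit vector. At a maximum point of $\partial_\xi\log q$ we have
$\partial_\xi^2\log q=0$, that is, $(\partial_\xi\log q)^2=\partial_\xi^2q/q$.
Hence $\|\nabla\log q\|_\infty^2\le\|\nabla^2q/q\|_\infty$, and \eqref{eq:hess} gives
$a(t)\le\|\nabla^2q/q\|_\infty\le\bar C$.
\end{remark}

\begin{remark}
Lemma~\ref{lem:sign} also avoids a difficulty in Step 4 of the proof in
\cite{HLZ}. The inequality marked (2) there moves a square inside an integral
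against $\nu$. By the Cauchy--Schwarz inequality this costs a factor
$\nu(\{|r|<1\})$, which is infinite for noise of infinite activity. In
Lemma~\ref{lem:sign} every jump size has the right sign separately, so the mass
of $\nu$ plays no role.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:L1}}

\begin{proof}[Proof of Theorem~\ref{thm:L1}]
The derivation of \eqref{eq:square} is valid for any $K\in L^1$. By
\eqref{eq:char} and Assumption~\ref{ass:density}, $p,q\le M$. The second derivative
of $s\log s$ is at least $1/M$ on $(0,M]$, so Taylor's formula gives
$p\log(p/q)-p+q\ge h^2/(2M)$. Integrating, $\|h\|_{L^2}^2\le2MH$; this is the lemma
of \cite[Section 3.4]{HLZ} with a smaller constant. By Young's convolution
inequality,
\[
  \int_\Omega|K*h|^2p\dd x\le M\|K\|_{L^1}^2\|h\|_{L^2}^2\le2M^2\|K\|_{L^1}^2H .
\]
Thus \eqref{eq:square} implies \eqref{eq:ode} with the stated $a$, and Gronwall's
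inequality finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The L\'evy score, like the diffusion score, dissipates the KL divergence between
any two positive $C^1$ densities. The error analysis for a jump-diffusion
therefore reduces to inequality \eqref{eq:key}, in which the jumps do not appear.
From it, the theorem of Huang, Liu and Zhou follows by Pinsker's inequality and,
for the Biot--Savart kernel, one symmetrization. The same inequality gives the
bound for the Coulomb kernel and for all other integrable kernels.

\end{document}
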